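\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{A provable learning advantage and a depth hierarchy for quantum random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The quantum random forest (QRF) arranges quantum support vector machines (QSVMs) into decision trees, with the aim of learning what no single quantum kernel machine can. We observe that the concept class originally proposed to demonstrate this is learnable by one QSVM, and we prove the advantage on a different class. The QRF training algorithm, including its Nystr\"om approximation and shot noise, learns this class in polynomial time. Efficient classical learners cannot noticeably beat random guessing unless discrete logarithms are easy. On $D$ attributes, a QSVM needs $2^{\Omega(D^{1/4})}$ training points or shots to reach $51\%$ accuracy, whatever its embedding. We further prove a nearly exact depth hierarchy: a greedily trained tree of depth $d$ learns a problem on which every ensemble of quantum kernel machines with polynomially related resources needs $\Omega(2^d/d^4)$ members. The lower bounds concern the classification error, allow arbitrary real coefficients and assume no margin. They combine a recent geometric method for matrix rigidity with the fact, proved here, that shot noise makes every kernel machine close to a ratio of two low-rank matrices.
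\end{abstract}

\maketitle

\section{Introduction}

Quantum kernel methods are one of the few approaches to quantum machine learning with rigorous evidence of an advantage. Data are embedded in quantum states, their overlaps are sampled by \textit{quantum kernel estimation} (QKE), and a support vector machine is fitted to the estimates \cite{Havlicek,Schuld}. Liu, Arunachalam and Temme \cite{LAT} showed that the resulting QSVM learns a concept class that is classically intractable if the \textit{discrete logarithm problem} (DLP) is. A QSVM is nevertheless a single hyperplane, in a feature space chosen before any label is seen.

Srikumar, Hill and Hollenberg \cite{SHH} introduced the QRF to remove this restriction. It is an ensemble of \textit{quantum decision trees} (QDTs) with an approximate QSVM at each split. Their theoretical case for an advantage is a two-dimensional DLP class that they argue no hyperplane can separate, and they leave open whether a tree for it can be found from samples. Two questions lie behind this proposal. Is there a problem that the QRF algorithm actually learns, while classical learners and all QSVMs fail? And do further levels keep adding power, or can a better kernel replace them? The two-dimensional class answers neither, because a product of two linear classifiers is linear in the tensor product feature space (Appendix \ref{app:torus}).

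Existing results do not answer them either. Guarantees for greedy trees treat axis-aligned splits \cite{Tan}, or oblique splits obtained from a hard optimisation problem \cite{Cattaneo}. Known separations between kernel methods and other models bound the squared or hinge loss \cite{Jerbi,DM,MKAS}, or require every concept to be represented without error \cite{BES,Patel,Barzilai}. Such bounds do not exclude a kernel machine that is right $99\%$ of the time. For unrestricted real weights, excluding this runs into an open problem in circuit complexity \cite{KMS,AW}.

The closest result is due to Wunderlich \cite{W}. It builds on a geometric theory of tensors by OpenAI \cite{OpenAI} and follows recent proofs of Walsh--Hadamard rigidity (see \cite{Rigid} and the works of Cao, Qi and Wang and of Kominers and Thaler discussed in \cite{W}). He shows that an integer matrix of rank $r$, with nonzero entries bounded by $U$, can match two thirds of the signs of the $2^n\times2^n$ Hadamard matrix only if $\log(2+r)\log(2+U)=\Omega(\sqrt n)$. This gives a classification lower bound for one linear classifier with bounded precision or a margin.

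In this work we answer both questions. We give a DLP-based class that the algorithm of \cite{SHH} learns in polynomial time. We then bound the accuracy, on this class, of any combination of $J$ quantum kernel machines. The bound needs neither a margin nor a limit on precision, and its dependence on $J$ is optimal up to logarithmic factors.

Section \ref{sec:model} defines the models and the learning problem. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses their scope. Appendix \ref{app:background} collects the tools that we quote, and Appendix \ref{app:proofs} contains the proofs. Logarithms without a subscript have base two, and $\sign0=+1$.

\section{The Quantum Random Forest model}\label{sec:model}

\subsection{Training a Quantum Decision Tree}

An embedding $x\mapsto\rho(x)$ defines the kernel $k(x,x')=\Tr[\rho(x)\rho(x')]$. QKE returns the mean $\widetilde k(x,x')$ of $M$ independent Bernoulli trials, or \textit{shots}, with success probability $k(x,x')$.

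We use Algorithms 1 and 2 of \cite{SHH}, with the L2 soft margin program and the truncated pseudo-inverse described there. A node holding $N'$ labelled points draws $L$ of them at random as landmarks. It estimates their symmetric Gram matrix $\widetilde W$ and, for each point $x$, the vector $\widetilde{\mathbf k}(x)$ of kernel values with the landmarks. Let $\widetilde W_\tau$ be $\widetilde W$ with its eigenvalues below $\tau$ removed. The node solves
\begin{align}
 &\min_{u,b}\ \frac12\norm{u}^2+\frac C2\sum_{i=1}^{N'}\big(1-y_i\widetilde f(x_i)\big)_+^2,\label{eq:svm}\\
 &\widetilde f(x)=u^\top\widetilde W_\tau^{-1/2}\,\widetilde{\mathbf k}(x)+b,\nonumber
\end{align}
and routes each point according to $\sign\widetilde f(x)$. The split is accepted if its empirical information gain is positive. Otherwise the node is retrained with a larger $C$.

A node becomes a leaf if its points share one label, if it holds at most a fixed number of points, or if it lies below $d$ splits. We call $d$ the depth; it is one less than the maximum depth parameter of \cite{SHH}. Leaves store empirical class frequencies, and a forest predicts the class with the largest mean frequency over its trees.

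\subsection{Ensembles of quantum kernel machines}

Our lower bound applies to a much larger family. By a \textit{kernel} we mean any function $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with values in $[0,1]$, where $\phi$ maps into the unit ball of a real Hilbert space. This includes $\Tr[\rho(x)\rho(x')]$ on any number of qubits, as well as the acceptance probability of the swap test. No efficiency is required.

\begin{definition}\label{def:ensemble}
Fix a list of $G$ kernels before the concept is chosen. Given training inputs $x_1,\dots,x_N$, a \textit{node} outputs
\begin{equation}
 \sign\Big[b+\sum_{i=1}^N\alpha_i\,\widetilde k(x,x_i)\Big],
\end{equation}
where $k$ is one kernel from the list, each estimate uses $M$ shots, and $b,\alpha_i\in\mathbb R$. A \textit{kernel ensemble} applies a function $\{\pm1\}^J\to\{\pm1\}$ to the outputs of $J$ nodes. Estimates may be shared between nodes or drawn afresh.
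\end{definition}

The coefficients, the choice of kernels from the list and the combining function may be produced by any procedure, even one that knows the concept. A QSVM has $J=1$, with or without the Nystr\"om approximation. A QRF with $J$ splits in total is a kernel ensemble, as is a boosted vote of $J$ QSVMs.

\subsection{The learning problem}

Let $q\ge2$, $m=2^q-1$ and $D=2m$. Fix a $D$-bit prime $p$ and a generator $g$ of $\mathbb Z_p^*$, with $\log_g$ taking values in $\{0,\dots,p-2\}$. The domain $\mathcal X$ consists of the tuples $x=(x^{(0)},\dots,x^{(D)})$ of distinct elements of $\mathbb Z_p^*$. Each tuple has $D$ binary attributes
\begin{equation}
 z_i(x)=\big[\log_g x^{(i)}<\log_g x^{(0)}\big].
\end{equation}
For $S\subset[D]$ with $|S|=m$, put
\begin{equation}
 t_S(x)=\sum_{i\in S}z_i(x),\qquad c_S(x)=(-1)^{t_S(x)}.
\end{equation}
The concepts are the functions $c_S$. The forest uses the embedding
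\begin{equation}\label{eq:embedding}
 \ket{\Phi(x)}=\frac1{\sqrt D}\sum_{i=1}^D\ket i\ket{z_i(x)}.
\end{equation}
This state has $\mathcal O(\log D)$ qubits and is prepared in polynomial time, using Shor's algorithm \cite{Shor} to find $z(x)$.

For $1\le d\le q$, let $I_d$ be the $2^d$ consecutive integers centred at $m/2$. Let $\mathcal D_{S,d}$ be the uniform distribution on $\{x:t_S(x)\in I_d\}$, with labels $c_S(x)$. When $d=q$ the inputs are simply uniform on $\mathcal X$. In every case $t_S$ is uniform on $I_d$, so the labels form $2^d$ alternating bands of equal mass along an unknown direction of feature space. The four-band relabelling used in the experiments of \cite{SHH} has the same shape. The use of correlated attributes to make a parity learnable appears, for neural networks, in \cite{DM,MKAS}.

\section{Theoretical Results}\label{sec:theory}

We first show that training succeeds. Errors are taken over a fresh input and the shots used to classify it.

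\begin{theorem}\label{thm:train}
(Efficient training) For $1\le d\le q$ and $\epsilon,\delta\in(0,1)$ there are hyperparameters, with $N,L,M,1/\tau,C$ and $1/C$ at most $\mathrm{poly}(D,1/\epsilon,1/\delta)$, such that the following holds for every $S$. With probability at least $1-\delta$, the QDT of depth $d$ with embedding \eqref{eq:embedding}, trained on $N$ samples from $\mathcal D_{S,d}$, has error at most $\epsilon$.
\end{theorem}

The proof is in Appendices \ref{app:node} and \ref{app:train}. On a block of consecutive bands, the best score available to an SVM is a weak linear trend in $t_S$ that vanishes at the midpoint of the block. This score predicts the label poorly, but it cuts the block exactly in half. The tree therefore performs a binary search for $t_S$. A union bound extends the theorem to a forest of $T$ trees, each given $N$ distinct samples, with $T\epsilon$ and $T\delta$ in place of $\epsilon$ and $\delta$.

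Our main lower bound shows that other kernels cannot avoid this search. Write
\begin{equation}
 \Gamma=\min\{2^d,\sqrt D\}.
\end{equation}

\begin{theorem}\label{thm:lower}
(Limits of kernel ensembles) There is an absolute constant $c>0$ with the following property. Suppose a kernel ensemble built on $N$ samples from $\mathcal D_{S,d}$ has expected accuracy at least $\frac12+\epsilon$ for uniformly random $S$. Then
\begin{equation}\label{eq:lower}
 J\log^2(J/\epsilon)\,\log^2(GNMD)\ \ge\ c\,\epsilon^3\,\Gamma .
\end{equation}
\end{theorem}

Theorem \ref{thm:lower} uses no computational assumption. The DLP is needed only against classical learners (Appendix \ref{app:classical}).

\begin{theorem}\label{thm:classical}
(Classical hardness) Suppose a classical polynomial-time learner has expected accuracy at least $\frac12+\epsilon$ on $\mathcal D_{S,q}$ for a given $S$. Then $\log_g$ can be computed classically in randomised time $\mathrm{poly}(D,1/\epsilon)$.
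\end{theorem}

Taking $d=q$ and $J=G=1$ gives the separation sought in \cite{SHH}.

\begin{corollary}\label{cor:separation}
(Learning advantage) Under the uniform distribution on $\mathcal X$, a QRF learns $\{c_S\}$ in polynomial time. If the DLP is hard, no efficient classical learner has an inverse-polynomial advantage over guessing. Every QSVM with accuracy $0.51$ has $NM\ge2^{\Omega(D^{1/4})}$, and every QSVM with polynomial $N$ and $M$ has accuracy at most $\frac12+\widetilde{\mathcal O}(D^{-1/6})$, on average over $S$.
\end{corollary}

Taking $q=2d$ gives $\Gamma=2^d$ and $D=2^{\mathcal O(d)}$. The lower bound then nearly matches the $2^d-1$ splits of the trained tree.

\begin{corollary}\label{cor:hierarchy}
(Depth hierarchy) For every $d$ there is a problem that a QDT of depth $d$ learns to accuracy $0.99$ in time $2^{\mathcal O(d)}$, while every kernel ensemble with accuracy $0.51$ and $G,N,M\le2^{\mathcal O(d)}$ has $\Omega(2^d/d^4)$ nodes. In particular, a single tree needs depth $d-4\log d-\mathcal O(1)$, and a forest of depth $d'$ needs $\Omega(2^{d-d'}/d^4)$ trees.
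\end{corollary}

To prove Theorem \ref{thm:lower} we regard a family of classifiers as a matrix, with rows indexed by concepts and columns by inputs. Call a real matrix $\psi$ a \textit{bounded ratio of rank $r$} if, entry by entry,
\begin{equation}
 \psi=A/Q,\qquad Q>0,\qquad |A|\le Q,
\end{equation}
where $A$ and $Q$ have rank at most $r$. Their entries may span arbitrarily many orders of magnitude.

\begin{lemma}\label{lem:shots}
(Shot noise gives a low-rank ratio) Fix $R\ge2$ pairs $(k_j,x_j)$ of a kernel and an input, with repetitions allowed. Given $x$, let $Y_j\sim\mathrm{Bernoulli}(k_j(x,x_j))$ be independent. For each $S$ let $f_S=b+\sum_j\alpha_jY_j$, where the real coefficients depend on $S$ and the nonzero $\alpha_j$ share one kernel. For $1/R\le\xi\le1/2$ there is a bounded ratio $\psi$ of rank $r$, with
\begin{equation}
 \log r=\mathcal O\big(\log^2(1/\xi)\log^2R\big),
\end{equation}
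such that $\E|\psi-\sign f_S|\le\xi$ for every $S$ and $x$. Its columns are indexed by $x$, the shots $Y$ and auxiliary random bits whose law does not depend on the coefficients.
\end{lemma}

The obstacle with real coefficients is cancellation between terms of widely different sizes. Noisy shots rarely cancel across many independent scales, and the few scales that remain can be compressed (Appendix \ref{app:shots}).

Let $H_n(a,b)=(-1)^{a\cdot b}$ for $a,b\in\{0,1\}^n$.

\begin{lemma}\label{lem:ratio}
(Ratios and the Hadamard matrix) If $\psi$ is a bounded ratio of rank $r$ and $\E[H_n\psi]\ge\mu>0$ over a uniform entry, then $\log(2r)=\Omega(\mu^2\sqrt n)$.
\end{lemma}

The proof in Appendix \ref{app:ratio} follows the outline of \cite{W}. It replaces the modular approximation of a reciprocal used there with an exact polynomial identity, which removes all dependence on the size of the entries. This matters twice. The ratios of Lemma \ref{lem:shots} have entries of unbounded size. Also, combining $J$ nodes multiplies both $\log r$ and $\log U$ by $J$, so a bound on their product would recover only half of the depth in Corollary \ref{cor:hierarchy}. Appendix \ref{app:lower} deduces Theorem \ref{thm:lower} by embedding $H_n$ in the learning problem.

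\section{Discussion}\label{sec:discussion}

Every split in Theorem \ref{thm:train} above the last level has zero information gain in the population. The SVM objective finds the useful direction, and sampling fluctuations let the split pass the acceptance test. The zero threshold chosen in \cite{SHH} is therefore important here, and pruning by immediate information gain would destroy the tree.

Linear quantum neural networks are also limited on this problem, though only in width. Suppose $f_S(x)=\Tr[\rho(x)O_S]$ uses $n_{\mathrm q}$ qubits, that $\norm{O_S}_\infty\le1$, and that $c_Sf_S\ge\gamma$ with probability $0.51$ over $S$ and $x$. Appendix \ref{app:lower} shows that
\begin{equation}\label{eq:qnn}
 n_{\mathrm q}\log(2/\gamma)=\Omega(\Gamma),
\end{equation}
whereas the state \eqref{eq:embedding} has $\mathcal O(\log D)$ qubits. Some restriction on width is necessary, since $D$ qubits can hold $z(x)$ and a Pauli observable then reads out $c_S$.

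Theorem \ref{thm:lower} concerns kernels estimated by sampling, as in \cite{SHH}. It does not cover noiseless features with unlimited precision and no margin, where the sign-rank question of \cite{W} remains open. Nor does it cover embeddings trained on the labels, beyond selection from a list. Its proof relies on the recent result quoted as Fact \ref{fact:plane}, which we do not reprove. The results are asymptotic: the constant $c$ is extremely small and the polynomial in Theorem \ref{thm:train} has high degree. As in \cite{LAT}, the task is artificial, and the advantage over classical learners comes from Shor's algorithm.

\section{Conclusion}

A tree of quantum kernel machines, trained one convex program at a time from noisy estimates, can efficiently learn a class that no single QSVM can. On a suitable problem, changing the kernels saves only $\mathcal O(\log d)$ of its $d$ levels. It remains to determine whether the exponent $1/4$ in Corollary \ref{cor:separation} can be raised, whether one additional level already gives a superpolynomial gain in classification error, and whether similar band structure occurs in physical data.

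\onecolumngrid
\appendix

\section{Background}\label{app:background}

\subsection{Rational approximation}

Rank is subadditive under sums and submultiplicative under entrywise products. Rescaling rows or columns does not increase it. In particular, an entrywise polynomial of degree $e$ in a matrix of rank $r$ has rank at most $(r+1)^e$. The following constructions go back to \cite{Newman,BRS}.

\begin{lemma}\label{lem:rational}
(i) Let $f$ have rank at most $r$, and let $U\ge1$ and $0<\xi\le1/2$. There is a bounded ratio of rank $(r+1)^{\mathcal O(\log(2U)\log(1/\xi))}$ that is within $\xi$ of $\sign f$ wherever $1\le|f|\le U$.

(ii) Let $\psi_1,\dots,\psi_J$ be bounded ratios of rank $r$. For each row $S$, let $F_S$ be the multilinear extension of a function $\{\pm1\}^J\to[-1,1]$. Then $F_S(\psi_1,\dots,\psi_J)$ is a bounded ratio of rank $(2r)^J$. Moreover, $F_S$ is $1$-Lipschitz in each argument on $[-1,1]^J$.
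\end{lemma}

\begin{proof}
(i) Put $e=\lceil\log(1/\xi)\rceil$ and $P(a)=\prod_{j=0}^{\lceil\log U\rceil}(a+2^j)^{2e}$. Take $A=P(f)-P(-f)$ and $Q=P(f)+P(-f)$. Then $Q>0$ and $|A|\le Q$. For $1\le a\le U$ some $2^j$ is within a factor two of $a$, so $P(-a)/P(a)\le9^{-e}$. The error is at most $2\cdot9^{-e}\le\xi$.

(ii) Write $\psi_v=A_v/Q_v$ and use the denominator $\prod_vQ_v$. The numerator is a sum of $2^J$ products of $J$ matrices of rank at most $r$, with coefficients depending only on the row. A multilinear function on $[-1,1]^J$ is an average of its values at the vertices. This gives boundedness and the Lipschitz property.
\end{proof}

\subsection{Tensors placed in the plane}

A \textit{placed tensor} is a complex tensor with one finite-dimensional factor at each of finitely many points of the Euclidean plane. In a tensor product, factors at the same point are grouped together. A \textit{wire} with $e$ labels is the tensor $\sum_{i=1}^e\ket i\otimes\ket i$ on two points. An operator on two registers is placed on a rectangle by putting its inputs at the upper corners and the corresponding outputs directly below them. Let $\mathsf Y_n\ket{a,b}=\ket{b,a}$ be the swap of two $n$-bit registers. It consists of two diagonal wires.

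\begin{fact}\label{fact:plane}
(\cite{OpenAI}, in the form given in Section 3 of \cite{W}) There is a function $\PP$ from placed tensors to $\mathbb R\cup\{-\infty\}$ with the following properties.
\begin{enumerate}
\item[(P1)] A wire of length $\lambda$ with $e$ labels has value $\lambda\log e$.
\item[(P2)] $\PP(X\otimes X')\le\PP(X)+\PP(X')$, and $\PP(X^{\otimes s})=s\,\PP(X)$.
\item[(P3)] Linear maps applied at individual points, including contractions, do not increase $\PP$. Trivial factors and nonzero scalar multiples do not change it.
\item[(P4)] If $X_1,\dots,X_e$ have the same format, on points whose convex hull has semiperimeter $\lambda>0$, then $\PP(\sum_iX_i)\le\max_i\PP(X_i)+\lambda\log e$.
\item[(P5)] On a rectangle of height $3$ and width $0<\omega\le1$, every operator $X$ with entries in $2^{-6n}\mathbb Z$ and $\norm{X-\mathsf Y_n}_F\le\norm{\mathsf Y_n}_F/64$ satisfies $\PP(X)\ge2n\sqrt{9+\omega^2}-32$.
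\end{enumerate}
\end{fact}

The function $\PP$ is defined as a supremum of spectral values, each additive under tensor products, which gives both parts of (P2). Property (P5) is Lemma 3.1 of \cite{W} with its divisible error set to zero.

\section{The Quantum Random Forest}\label{app:proofs}

\subsection{Training a single split node}\label{app:node}

For a distribution of labelled points, write $\LL(f)=\E(1-yf(x))_+^2$, and let $\widehat\LL$ be the corresponding empirical mean.

\begin{lemma}\label{lem:node}
There is an absolute constant $c_0\in(0,1)$ for which the following holds. Let $f^*=\langle w^*,\phi\rangle+b^*$ satisfy $\norm{w^*}\le B$, where $B\ge1$, and $|f^*|\le1$ on the support. For $\zeta,\delta\in(0,1)$, put $\sigma=c_0\zeta$, take $\Lambda\ge10B^2/\sigma$, and set
\begin{equation}
 L=\Big\lceil\frac{B^4}{\delta^2\sigma^4}\Big\rceil,\qquad
 \tau=\frac{\sigma^2}{2B^2},\qquad
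 \eta=\min\Big\{\frac\tau L,\ \sigma\sqrt{\frac{\tau}{\Lambda L}}\Big\}.
\end{equation}
Suppose the node holds $N'\ge L+\Lambda^2\log(2/\delta)/(c_0\sigma^2)$ independent samples and $10B^2/\sigma\le CN'\le\Lambda$. Call an estimate accurate if its error is at most $\eta$.

With probability at least $1-2\delta$ over the samples and landmarks, the following is true whenever both classes occur and all training estimates are accurate. The solution of \eqref{eq:svm} has $\widehat\LL(\widetilde f)\le\LL(f^*)+\zeta$. There is also an $f=\langle w,\phi\rangle+b$ with $\LL(f)\le\LL(f^*)+\zeta$ such that $|\widetilde f(x)-f(x)|\le\zeta$ at every $x$ whose estimates are accurate.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_L$ be the landmarks, which are independent samples, and let $W$ be their exact Gram matrix. Put $w_\beta=\sum_j\beta_j\phi(x_j)$. Accuracy gives $\norm{\widetilde W-W}\le L\eta\le\tau$. Let $\Pi$ project onto the range of $\widetilde W_\tau$. With $\beta=\widetilde W_\tau^{-1/2}u$ and $\lambda=1/(CN')$, program \eqref{eq:svm} becomes
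\begin{equation}\label{eq:program}
 \min_{\beta=\Pi\beta,\ b}\ \lambda\,\beta^\top\widetilde W\beta+\widehat\LL\big(\beta^\top\widetilde{\mathbf k}+b\big),
 \qquad \frac1\Lambda\le\lambda\le\frac\sigma{10B^2}.
\end{equation}

\textit{A good feasible point.} We use the standard ridge approximation to $w^*$. Let $\Sigma=\E\,\phi\otimes\phi$, $\mu=L^{-1/2}$, $h=(\Sigma+\mu)^{-1}w^*$ and $\beta^\circ_j=\langle h,\phi(x_j)\rangle/L$. The spectral theorem gives
\[
 \norm h\le B/\mu,\qquad \norm{\Sigma h}\le B,\qquad \langle h,\Sigma h\rangle\le B^2/(4\mu).
\]
Hence $\norm{\beta^\circ}\le B$. The vector $w_{\beta^\circ}$ has mean $\Sigma h$, and
\[
 \E\norm{w_{\beta^\circ}-\Sigma h}^2\le\frac{\langle h,\Sigma h\rangle}L\le\frac{B^2}{4\sqrt L},\qquad
 \E_x\langle w^*-\Sigma h,\phi(x)\rangle^2=\mu^2\langle h,\Sigma h\rangle\le\frac{B^2}{4\sqrt L}.
\]
By Markov's inequality, $\norm{w_{\beta^\circ}-\Sigma h}\le\sigma/2$ with probability at least $1-\delta$. Put $\beta'=\Pi\beta^\circ$. The vector $\beta^\circ-\beta'$ lies in the eigenspaces of $\widetilde W$ below $\tau$, so $\norm{w_{\beta^\circ}-w_{\beta'}}^2\le2\tau B^2=\sigma^2$. Thus $f'=\langle w_{\beta'},\phi\rangle+b^*$ satisfies
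\[
 \norm{f'-f^*}_{L^2}\le2\sigma,\qquad
 \beta'^\top\widetilde W\beta'\le(B+2\sigma)^2+\tau B^2\le10B^2 .
\]

\textit{Bounds on the solution.} The objective in \eqref{eq:program} equals $1$ at the origin. Both the minimiser and $\beta'$ therefore satisfy $\beta^\top\widetilde W\beta\le\Lambda$. For any such $\beta=\Pi\beta$ we have $\norm\beta^2\le\Lambda/\tau$ and $\norm{w_\beta}^2\le2\Lambda$. Replacing exact kernel values by accurate estimates changes the score by at most $\norm\beta\sqrt L\,\eta\le\sigma$.

The optimal bias has $|b|\le2+\sqrt{2\Lambda}$. Otherwise all training scores would have one sign and magnitude above $1$, and moving $b$ towards zero would lower the loss of the other class. Since $|b^*|\le1+B$, both $f'$ and the exact-kernel version $f$ of the solution lie in
\[
 \mathcal F=\big\{\langle w,\phi\rangle+b:\ \norm w\le\sqrt{2\Lambda},\ |b|\le2+\sqrt{2\Lambda}\big\}.
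\]

\textit{Generalisation.} The class $\mathcal F$ has Rademacher complexity $\mathcal O(\sqrt{\Lambda/N'})$. On its range the loss is $\mathcal O(\sqrt\Lambda)$-Lipschitz and bounded by $\mathcal O(\Lambda)$. By \cite{BM}, with probability at least $1-\delta$,
\[
 \sup_{\mathcal F}|\widehat\LL-\LL|=\mathcal O\big(\Lambda\sqrt{\log(2/\delta)/N'}\big)\le\sigma .
\]
The functionals $\LL^{1/2}$ and $\widehat\LL^{1/2}$ are $1$-Lipschitz in their respective $L^2$ norms, and $\LL(f^*)\le4$. The objective at $(\beta',b^*)$ is therefore at most $\LL(f^*)+\mathcal O(\sigma)$. By optimality the same bound holds for $\widehat\LL(\widetilde f)$, and then for $\widehat\LL(f)$ and $\LL(f)$. A small enough $c_0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:train}: Efficient training of the QDT}\label{app:train}

The relative order of the logarithms of a uniform $x\in\mathcal X$ is a uniform permutation. Hence $z(x)$ has the following law: draw $\theta$ uniformly from $[0,1]$, then draw $D$ independent $\mathrm{Bernoulli}(\theta)$ bits. The count $t=t_S$ is uniform on $\{0,\dots,m\}$. Given $t$, the bits in $S$ are uniform among strings of weight $t$. Independently of them, $\theta\sim\mathrm{Beta}(t+1,m-t+1)$ and the remaining bits are $\mathrm{Bernoulli}(\theta)$.

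A \textit{cell} is an interval of length $\ell\ge2$ obtained from $I_d$ by repeated halving. Let $\LL_I$ be the loss conditional on $t\in I$. If $I$ has midpoint $\bar t$, define
\begin{equation}
 f_I^*=\pm a\,(t-\bar t),\qquad a=\frac6{\ell^2-1},
\end{equation}
where the sign is the label of the largest element of $I$. On the cell, $a/2\le|f_I^*|\le3/(\ell+1)$.

Take $\phi(x)=\ket{\Phi(x)}\!\bra{\Phi(x)}$ with the Hilbert--Schmidt inner product. Every score $\langle w,\phi\rangle+b$ is a polynomial of degree at most two in $z$. Also $t=\langle D\sum_{i\in S}\ket{i,1}\!\bra{i,1},\phi\rangle$, so $f_I^*$ has a weight vector of norm at most $B=2D^{3/2}$.

\begin{lemma}\label{lem:cell}
Let $I$ be a cell with $\ell\ge4$, and let $f$ be a polynomial of degree at most two in $z$. If $\LL_I(f)\le\LL_I(f_I^*)+D^{-11}/16$, then $|f-f_I^*|<a/4$ at every $z$ with $t\in I$.
\end{lemma}

\begin{proof}
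Let $P$ have degree at most two. For $i\in S$ and $j\notin S$ we have $\E[z_i|t]=t/m$ and $\E[z_j|t]=(t+1)/(m+2)$. A product of two distinct bits has conditional mean
\[
 \frac{t(t-1)}{m(m-1)},\qquad\frac{t(t+1)}{m(m+2)},\qquad\frac{(t+1)(t+2)}{(m+2)(m+3)},
\]
according as two, one or none of them lie in $S$. Thus $\E[P|t]$ has degree at most two in $t$.

The residual $y-f_I^*$ is odd about $\bar t$, so it is orthogonal to $1$ and $(t-\bar t)^2$. It is orthogonal to $t-\bar t$ because $\E_I[y(t-\bar t)]=\pm1/2$ and $\mathrm{Var}_I(t)=(\ell^2-1)/12$. Hence $\E_I[(y-f_I^*)P]=0$. Since $1-yf_I^*\ge2/5$, expanding the square gives
\begin{equation}\label{eq:excess}
 \LL_I(f_I^*+P)-\LL_I(f_I^*)=\E_IP^2\qquad\text{whenever }\max_{t\in I}|P|\le2/5 .
\end{equation}

We next compare $\E_IP^2$ with the maximum. In any space of functions with an orthonormal basis $(e_i)$, we have $P(z)^2\le\norm P_{L^2}^2\sum_ie_i(z)^2$. Condition on $t$. For quadratics in the bits of $S$, the sum $\sum_ie_i^2$ is constant by permutation symmetry. It therefore equals the dimension, which is at most $(m+1)^2$.

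The conditional density of $\theta$ is at most $m+1$. So with probability at least $1/2$, both $\theta$ and $1-\theta$ are at least $1/(4(m+1))$. For such $\theta$, products of at most two of the functions $(z_j-\theta)/\sqrt{\theta(1-\theta)}$ form an orthonormal basis for quadratics in the other bits, and $\sum_ie_i^2\le16(m+1)^4$. Apply the two bounds in turn, and use that each value of $t$ has probability at least $1/(m+1)$. This gives
\begin{equation}\label{eq:sup}
 \max_{t\in I}P^2\le32D^7\,\E_IP^2 .
\end{equation}

If $\max|f-f_I^*|\ge a/4$, scale $f-f_I^*$ down to a polynomial $P$ with maximum exactly $a/4\le2/5$. By convexity, \eqref{eq:excess} and \eqref{eq:sup}, the excess loss of $f$ is at least $(a/4)^2/(32D^7)$. Since $a>6/D^2$, this exceeds $D^{-11}/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train}]
Use Lemma \ref{lem:node} with $B=2D^{3/2}$, $\zeta=\epsilon D^{-11}/16$, failure parameter $\delta/(8D)$ and $\Lambda=10B^2D/\sigma$. Set $C=\Lambda/N$. For each cell, draw in advance the landmarks that would be used by a node holding exactly the training points of that cell. For polynomially large $N$, and then polynomially large $M$, each of the following events fails with probability at most $\delta/4$.
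\begin{enumerate}
\item[(a)] Every value in $I_d$ occurs between $N/2^{d+1}$ and $3N/2^{d+1}$ times. This follows from a Chernoff bound. Each cell then has $N/D\le N'\le N$ points, so $CN'$ is in the required range.
\item[(b)] The event of Lemma \ref{lem:node} holds for every cell with at least $N/D$ points. There are fewer than $D$ cells.
\item[(c)] In each cell with $\ell\ge4$, the two halves have different empirical class frequencies. Given which half contains each point, the labels are independent fair signs. For halves of the sizes allowed by (a), equality has probability $\mathcal O(\sqrt{D/N})$.
\item[(d)] The first $dNL$ kernel estimates are accurate. Each fails with conditional probability at most $2e^{-2M\eta^2}$.
\end{enumerate}

Assume these events, and suppose inductively that a node holds exactly the training points of a cell $I$. By (a), no leaf condition applies. If $\ell\ge4$, Lemmas \ref{lem:node} and \ref{lem:cell} give $|\widetilde f-f_I^*|<a/4+\zeta<a/2$. Every point of the cell with accurate estimates is therefore sent to the correct half. By (c) the information gain is positive, so the split is accepted at the first attempt.

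If $\ell=2$, then $f_I^*=y$ and $\LL_I(f_I^*)=0$. At most a fraction $\zeta<1/8$ of the training points is misrouted, while each class makes up at least a quarter of them. Each leaf thus has a strict majority of its intended class, and the split is accepted. The whole tree uses at most $dNL$ estimates.

A test point with accurate estimates reaches the correct cell of length two. It is then misclassified only if $yf\le\zeta\le1/2$, which has probability at most $4\zeta\le\epsilon/2$. For polynomially large $M$, its $dL$ estimates are all accurate except with probability $\epsilon/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shots}: Shot noise gives a low-rank ratio}\label{app:shots}

Anti-concentration was used to replace real weights by small ones in \cite{Servedio}, for the uniform distribution. Here the law of the bits varies arbitrarily with $x$, and the replacement must preserve the separation between $S$ and $x$. We use a greedy dissociated set, as in inverse Littlewood--Offord theory \cite{TaoVu}, and the determinant bound of \cite{Muroga}.

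\textit{Step 1: removing shots that almost always succeed.} Fix a kernel $k$ and consider the indices $j$ with $k_j=k$. If $k(x,x_j)\le15/16$ for all of them, put $o_k(x)=0$ and $\bar Y_j^{0}=0$. Otherwise let $o=o_k(x)$ be the first such index with $k(x,x_o)>15/16$, and put $\bar Y_j^o=[k(x_o,x_j)\ge1/2]$. In the second case $\norm{\phi(x)-\phi(x_o)}^2<1/8$, so $|k(x,x_j)-k(x_o,x_j)|<0.36$.

In both cases the bit $Z_j=Y_j\oplus\bar Y_j^{o_k(x)}$ equals $1$ with probability at most $15/16$. Given $x$, we can therefore generate these bits as
\[
 Z_j=V_jB_j,\qquad B_j\sim\mathrm{Bernoulli}(15/16),
\]
where all the bits $V_j$ and $B_j$ are independent. A column of our matrices records $(x,V,B)$, and hence $Y$ and $Z$.

Now fix $S$, and keep only the indices of its kernel $k$. For a given value $o=o_k(x)$, the score is
\[
 f_S=b'+\sum_ja_jZ_j,\qquad b'=b+\sum_j\alpha_j\bar Y_j^o,\qquad a_j=(1-2\bar Y_j^o)\alpha_j .
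\]
These coefficients depend only on $S$ and $o$. Call $j$ \textit{eligible} if $V_j=1$. Add a dummy index $0$ that is always eligible, with $a_0=0$ and $Z_0=0$.

\textit{Step 2: a greedy basis.} Choose $s=\mathcal O(\log(1/\xi))$ with $(15/16)^s\le\xi/4$. Define $j_1,\dots,j_s$ in turn. Given the earlier indices, let
\[
 \Sigma_{i-1}=\Big\{\sum_{l<i}e_la_{j_l}:\ e_l\in\{-1,0,1\}\Big\},
\]
and let $j_i$ be the eligible index maximising $\dist(a_j,\Sigma_{i-1})$, with ties going to the smallest index. These maximal distances do not increase with $i$. Let $\Delta=\dist(a_{j_s},\Sigma_{s-1})$ be the last one. Every eligible $a_j$ is within $\Delta$ of $\Sigma_{s-1}$.

If $\Delta>0$, the chosen indices are distinct and nonzero. The sums of any two distinct subsets of $a_{j_1},\dots,a_{j_s}$ differ by at least $\Delta$, as one sees by considering the last index at which the subsets differ. The indices were chosen without looking at $B$. Conditional on $V$ and on the other $B_j$, at most one value of $(B_{j_1},\dots,B_{j_s})$ gives $|f_S|<\Delta/2$. Hence
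\begin{equation}\label{eq:anti}
 \Pr\big[\,|f_S|<\Delta/2\,\big]\le(15/16)^s\le\xi/4 .
\end{equation}

\textit{Step 3: compressing the weights.} Call any tuple $\pi=(k,o,j_1,\dots,j_s)$ a \textit{pattern}. A pattern with the kernel of $S$ determines $\Sigma_{s-1}$ and $\Delta$ by the formulas above. For each $j$ with $\dist(a_j,\Sigma_{s-1})\le\Delta$, choose integers $|e_{ji}|\le2R$ such that
\[
 \Big|a_j-\sum_{i<s}e_{ji}a_{j_i}-e_{js}\frac\Delta{2R}\Big|\le\frac\Delta{4R}.
\]
For other $j$, put $e_{ji}=0$. Define
\[
 n_i=\sum_je_{ji}Z_j,\qquad f_\pi=b'+\sum_{i<s}n_ia_{j_i}+n_s\frac\Delta{2R}.
\]
For the pattern selected in Step 2, $|f_\pi-f_S|\le\Delta/4$. The two scores thus have the same sign outside the event in \eqref{eq:anti}. This includes the case $\Delta=0$, where they are equal.

The integer vector $\mathbf n=(n_i)$ lies in $[-2R^2,2R^2]^s$. Over the integer points of this box, impose $\theta_0+\theta\cdot\mathbf n\ge0$ where $f_\pi\ge0$, and $\theta_0+\theta\cdot\mathbf n\le-1$ where $f_\pi<0$. A multiple of $f_\pi$ satisfies these inequalities. Cramer's rule, applied to a minimal face of the feasible set, gives a solution whose coordinates have magnitude at most $(s+1)!\,(2R^2)^{s+1}$. Then $f'_\pi=2(\theta_0+\theta\cdot\mathbf n)+1$ has the sign of $f_\pi$, and
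\[
 1\le|f'_\pi|\le(sR)^{\mathcal O(s)}=R^{\mathcal O(s)} .
\]
For fixed $\pi$, this score is affine in $Z$ with coefficients depending only on $S$. Set it to $1$ in rows that use another kernel. It is a matrix of rank at most $R+1$. By Lemma \ref{lem:rational}(i), its sign is within $\xi/4$ of a bounded ratio $A_\pi/Q_\pi$ of rank $2^{\mathcal O(s^2\log^2R)}$.

\textit{Step 4: selecting the pattern.} Call $\pi$ \textit{available} in a column if $o=o_k(x)$ and all its indices are eligible. Availability does not depend on $S$.

For each $S$, order the patterns with its kernel as follows. Compare first by $o$. For equal $o$, compare at the first position $i$ where the indices differ, preferring the larger $\dist(a_{j_i},\Sigma_{i-1})$ and then the smaller index. This order does not depend on the column, and the pattern of Step 2 is the highest available one. Let $\nu_S(\pi)$ be the position of $\pi$ in increasing order, and put
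\[
 A=\sum_\pi[\pi\text{ has the kernel of }S]\ \Omega^{\nu_S(\pi)}\,[\pi\text{ is available}]\,A_\pi .
\]
Define $Q$ in the same way from the $Q_\pi$. Then $Q>0$ and $|A|\le Q$. Each summand is a row and column rescaling of $A_\pi$ or $Q_\pi$, and there are at most $(R+1)^{s+2}$ patterns. Both ranks are therefore $2^{\mathcal O(s^2\log^2R)}$, for every $\Omega>0$.

The matrices are finite. For large enough $\Omega$, the ratio $\psi=A/Q$ is everywhere within $\xi/4$ of the ratio for the selected pattern. Together with \eqref{eq:anti}, this gives $\E|\psi-\sign f_S|\le2\cdot\xi/4+\xi/4+\xi/4=\xi$. \qed

\subsection{Proof of Lemma \ref{lem:ratio}: Ratios and the Hadamard matrix}\label{app:ratio}

The multiplicity cutoff, the networks and the three conjugations below are adapted from \cite{W}, which credits related constructions to OpenAI and to Kominers and Thaler. The signed translations are from \cite{AW}. The new ingredient is the identity \eqref{eq:inverse}, used to decompose the ratio exactly.

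We may assume $n\ge144$. Put $\omega=12/\sqrt n$ and $\kappa=2^{576}$. For a $2^n\times2^n$ matrix $\psi$, let $\mathsf C(\psi)$ be the diagonal operator $\ket{a,b}\mapsto\psi(a,b)\ket{a,b}$.

\begin{lemma}\label{lem:cheap}
Let $A$ and $Q$ have rank at most $r$, and suppose $Q$ has no zero entry. On any rectangle of height $1$ and width $\omega$,
\[
 \PP\big(\mathsf C(A/Q)\big)\le2n+\omega(\kappa+1)\log(2r)+2\log3 .
\]
\end{lemma}

\begin{proof}
Call the $4^n$ pairs $(a,b)$ \textit{letters}. Let $s$ be a multiple of $4^n$ and put $h=\kappa s/4^n$. An entry of $(A/Q)^{\otimes s}$ is indexed by a word $(e_1,\dots,e_s)$ of letters. Write $A_i=A(e_i)$ and $Q_i=Q(e_i)$.

\textit{The reciprocal as a polynomial.} For $K\subseteq[s]$, define
\[
 P_K=\frac1{\prod_eQ(e)^h}\times\Big(\text{coefficient of }u^{\kappa s-|K|}\text{ in }\frac{\prod_e(1+Q(e)u)^h}{\prod_{i\in K}(1+Q_iu)}\Big),
\]
where $e$ runs over all letters and the quotient is a formal power series in $u$. Expanding the geometric series shows that $P_K$ is a polynomial of total degree at most $\kappa s$ in the $Q_i$. Its coefficients do not depend on the word.

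If no letter occurs more than $h$ times in the positions $K$, the denominator divides the numerator. The quotient is then a polynomial of degree $\kappa s-|K|$, and reading off its leading coefficient gives
\begin{equation}\label{eq:inverse}
 P_K=\prod_{i\in K}Q_i^{-1}.
\end{equation}
There are at most $2^{(\kappa+1)s}$ monomials in $P_K$. Hence the matrix $P_K\prod_{i=1}^sA_i$ has rank at most $(2r)^{(\kappa+1)s}$.

\textit{Frequent letters.} For $K\subseteq[s]$, let $\mathrm{fr}(K)$ be the set of positions in $K$ whose letter occurs more than $h$ times in $K$. For $I\subseteq I'\subseteq[s]$, put
\[
 \gamma_{I,I'}=\sum_{I\subseteq K\subseteq I'}(-1)^{|I'\setminus K|}\,[\mathrm{fr}(K)=I].
\]
This depends only on the letters in positions $I'$. M\"obius inversion gives $[\mathrm{fr}([s])=I]=\sum_{I'\supseteq I}\gamma_{I,I'}$. By \eqref{eq:inverse}, on every word,
\begin{equation}\label{eq:decomposition}
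 \prod_{i=1}^s\frac{A_i}{Q_i}=\sum_{I\subseteq I'}\Big(\gamma_{I,I'}\prod_{i\in I}Q_i^{-1}\Big)\Big(P_{[s]\setminus I}\prod_{i=1}^sA_i\Big).
\end{equation}

Suppose that the letter at some position $i\in I'$ occurs at most $h$ times in $I'$. If $i\in I$, every term of $\gamma_{I,I'}$ is zero. If $i\notin I$, the terms cancel in pairs on adding or removing $i$. Thus $\gamma_{I,I'}$ vanishes unless the set $E$ of letters appearing in $I'$ has size at most $s/h=4^n/\kappa$. Split each term of \eqref{eq:decomposition} according to $E$. This leaves at most $3^s2^{4^n}$ terms.

\textit{The value of one term.} Place the rectangle at $[0,\omega]\times[0,1]$. Carry each position outside $I'$ along the two vertical sides, at value $2n$ per position.

For the positions in $I'$, join $(\omega/2,3/4)$ to $(\omega/2,1/4)$ by a wire labelled by $E^{I'}$. Join each of these two points to its two nearest corners, with wires carrying the $a$-parts to the left and the $b$-parts to the right. Local maps at the two points enforce consistency and insert the first bracket of \eqref{eq:decomposition}. The value per position is at most
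\[
 \frac12\log\frac{4^n}\kappa+4n\sqrt{\frac1{16}+\frac{\omega^2}4}\ \le\ 2n-\frac12\log\kappa+2n\omega^2\ =\ 2n .
\]
The upper corners now hold the full row and column indices. A wire along the top side, labelled by the terms of a rank decomposition, lets them insert the second bracket. By (P1)--(P3), the diagonal operator of each term has value at most $2ns+\omega(\kappa+1)s\log(2r)$.

Apply (P4) on the four corners, whose semiperimeter is at most $2$. With (P2), we obtain
\[
 s\,\PP\big(\mathsf C(A/Q)\big)\le2ns+\omega(\kappa+1)s\log(2r)+2(s\log3+4^n).
\]
Divide by $s$ and let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
\textit{Amplification.} For $a',b'\in\mathbb F_2^n$, the signed translate $(-1)^{a'\cdot b+a\cdot b'+a'\cdot b'}\psi(a+a',b+b')$ is a bounded ratio of rank $r$. Its product with $H_n(a,b)$ equals $(H_n\psi)(a+a',b+b')$.

Take an odd number $s=\mathcal O(\mu^{-2})$ of independent uniform translates, and apply the multilinear extension of majority. By Lemma \ref{lem:rational}(ii), the result $\psi'$ is a bounded ratio of rank $r'=(2r)^s$. Multilinearity and Hoeffding's inequality give $\E[H_n\psi']\ge1-2e^{-s\mu^2/2}$. Since $(H_n-\psi')^2\le2(1-H_n\psi')$, we can fix the translates so that
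\begin{equation}\label{eq:close}
 \E(H_n-\psi')^2\le200^{-2}.
\end{equation}

\textit{An approximate swap.} Let $\mathsf W=2^{-n/2}H_n$, and define
\[
 U_1=(\mathbb I\otimes\mathsf W)\,\mathsf C(\psi')\,(\mathbb I\otimes\mathsf W),\qquad
 U_2=(\mathsf W\otimes\mathbb I)\,\mathsf C(\psi')\,(\mathsf W\otimes\mathbb I),\qquad X=U_1U_2U_1 .
\]
With $H_n$ in place of $\psi'$, the operator $U_1$ adds the first register to the second and $U_2$ adds the second to the first. The product is then $\mathsf Y_n$. All these operators are contractions, so \eqref{eq:close} gives
\[
 \norm{X-\mathsf Y_n}_F\le\tfrac3{200}\norm{\mathsf Y_n}_F<\tfrac1{64}\norm{\mathsf Y_n}_F .
\]
Perturb the low-rank factors of the numerator and denominator of $\psi'$ to be rational. A small perturbation keeps the denominator nonzero and the last inequality strict. Now $X$ is rational.

Stack three rectangles of height one and contract at their shared corners. The conjugations are local maps, so Lemma \ref{lem:cheap} gives
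\begin{equation}\label{eq:upper}
 \PP(X)\le6n+3\omega(\kappa+1)\log(2r')+10 .
\end{equation}

\textit{The lower bound.} Multiplying $X$ by a scalar arbitrarily close to $1$ makes all its entries dyadic, and does not change $\PP(X)$. For large $n'$, the operator $X\otimes\mathsf Y_{n'}$ then has entries in $2^{-6(n+n')}\mathbb Z$. Its relative Frobenius distance from $\mathsf Y_{n+n'}$ is below $1/64$. By (P5), (P2) and (P1),
\[
 2(n+n')\sqrt{9+\omega^2}-32\le\PP(X)+2n'\sqrt{9+\omega^2}.
\]
Since $2n(\sqrt{9+\omega^2}-3)\ge288/(\sqrt{10}+3)>46$, we have $\PP(X)>6n+14$. Comparison with \eqref{eq:upper} gives $\log(2r')\ge\sqrt n/(9(\kappa+1))$. Finally, $\log(2r')=\mathcal O(\mu^{-2}\log(2r))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}: Limits of kernel ensembles}\label{app:lower}

Let $S$ be uniform and $x\sim\mathcal D_{S,d}$. Let $\hat x$ consist of $x$ and finitely many random bits whose law depends only on $x$.

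\begin{lemma}\label{lem:embed}
If $\psi(S,\hat x)$ is a bounded ratio of rank $r$ and $\E[c_S(x)\psi(S,\hat x)]\ge\epsilon$, then $\log(2r)=\Omega(\epsilon^3\Gamma)$.
\end{lemma}

\begin{proof}
Let $v=\sum_iz_i$. The law of $(S,z)$ is invariant under permutations of $[D]$, so it is determined by the law of $(t,v)$. That law is
\[
 P(t,v)=\frac{m+1}{2^d(D+1)}\,[t\in I_d]\,h_v(t),\qquad
 h_v(t)=\binom vt\binom{D-v}{m-t}\Big/\binom Dm .
\]

\textit{Shifting $t$ changes the law little.} For each $v$, the function $P(\cdot,v)$ is unimodal. The total variation distance caused by $t\mapsto t+1$ is therefore
\[
 \sum_v\max_tP(t,v)\le2^{-d}\sum_v\max_{t\in I_d}h_v(t).
\]
The hypergeometric law $h_v$ is symmetric about $v/2$. If $v/2$ lies outside the interior of the range of $I_d$, the maximum is at an endpoint. These $v$ contribute at most $4$ to the sum, because $\sum_vh_v(t)=(D+1)/(m+1)\le2$ for each $t$.

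The remaining $v$ form a window of fewer than $2^{d+1}$ values centred at $m$. Central binomial estimates give $h_v(t)=\mathcal O\big(\sqrt{D/((v+1)(D-v+1))}\big)$. This bound increases with $|v-m|$, and its average over all $v$ is $\mathcal O(D^{-1/2})$. The window thus contributes $\mathcal O(2^d/\sqrt D)$. A unit shift changes $P$ by $\mathcal O(1/\Gamma)$.

\textit{Embedding $H_n$.} Put $n=\lfloor(c_1\epsilon\Gamma)^2\rfloor$ for a small constant $c_1$. If $n=0$ there is nothing to prove. Draw $(t_0,v)$ from $P$, conditioned on
\begin{equation}\label{eq:room}
 t_0,\ v-t_0\in[2n,\,m-2n].
\end{equation}
This condition fails with probability $\mathcal O(n/D)$. Indeed, for $d=q$ both quantities are uniform on $\{0,\dots,m\}$. For $d<q$ we have $t_0\in[m/4,3m/4]$. Given $t_0$, the beta-binomial variable $v-t_0$ has mean in the same interval and variance at most $m/2$, so Chebyshev's inequality applies.

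Given $a,b\in\{0,1\}^n$, reserve three coordinates for each $i\le n$. The set $S(a)$ contains the first of them if $a_i=1$, and the second otherwise. The string $z(b)$ has a one in the first if $b_i=1$, and in the third otherwise. On the remaining $D-3n$ coordinates, fix a set of size $m-n$ and a string of weight $v-n$ with overlap $t_0-\lfloor n/4\rfloor$. This is possible by \eqref{eq:room}. Finally, apply one uniformly random permutation to all the coordinates. Then $|S(a)|=m$, the weight of $z(b)$ is $v$, and their overlap is
\[
 t=t_0+\sum_ia_ib_i-\lfloor n/4\rfloor .
\]
The label is therefore $\pm H_n(a,b)$, with a sign that does not depend on $(a,b)$.

For uniform $a$ and $b$, the shift $t-t_0$ is independent of $(t_0,v)$ and has mean absolute value $\mathcal O(\sqrt n)$. The law of $(S(a),z(b))$ is thus within $\mathcal O(\sqrt n/\Gamma+n/D)\le\epsilon/4$ of that of $(S,z)$ in total variation.

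For each $b$, draw $\hat x(b)$ from its conditional law given $z(b)$. This law does not depend on $S$. Now fix all the random choices other than $a$ and $b$ so that the correlation is at least its mean. Then $\pm\psi(S(a),\hat x(b))$ is a bounded ratio of rank $r$ whose correlation with $H_n$ is at least $\epsilon/2$. Lemma \ref{lem:ratio} gives $\log(2r)=\Omega(\epsilon^2\sqrt n)=\Omega(\epsilon^3\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $J/\epsilon\le D$, since otherwise \eqref{eq:lower} is immediate.

The training inputs can depend on $S$, so we first remove this dependence. Draw a pool of $2ND^2$ uniform inputs, independently of $S$. Train on the first $N$ of them that satisfy $t_S\in I_d$. The expected number of draws needed is at most $ND$, so the pool is exhausted with probability at most $1/(2D)\le\epsilon/2$. We can therefore fix a pool, and for each $S$ an ensemble $h_S$ using only points of the pool, with mean accuracy at least $\frac12+\frac\epsilon2$. Equivalently, $\E[c_Sh_S]\ge\epsilon$.

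List $MJ$ shots for each kernel and each point of the pool, and pad the list to length $R=2GNMD^3$. Every node of every $h_S$ has the form in Lemma \ref{lem:shots} for this one list. Apply that lemma to each of the $J$ nodes with $\xi=\epsilon/(2J)$, using the same auxiliary bits. Combine the resulting ratios by Lemma \ref{lem:rational}(ii), with the combining function of $h_S$. We obtain a bounded ratio $\psi$ of rank $r$ with
\[
 \E|\psi-h_S|\le\epsilon/2,\qquad \log(2r)=\mathcal O\big(J\log^2(J/\epsilon)\log^2(GNMD)\big).
\]
Its correlation with the labels is at least $\epsilon/2$, so Lemma \ref{lem:embed} proves \eqref{eq:lower}.
\end{proof}

To obtain \eqref{eq:qnn}, note that the matrix $\Tr[\rho(x)O_S]/\gamma$ has rank at most $4^{n_{\mathrm q}}$ and entries bounded by $1/\gamma$. Lemma \ref{lem:rational}(i) with $\xi=0.01$ gives a bounded ratio with $\log r=\mathcal O(n_{\mathrm q}\log(2/\gamma))$. Its correlation with the labels is at least $0.51\cdot0.99-0.49>0.01$, and Lemma \ref{lem:embed} applies.

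\subsection{Proof of Theorem \ref{thm:classical}: Classical hardness}\label{app:classical}

We use the Fourier approach to hard-core predicates of the DLP \cite{BlumMicali,AGS}. Put $\nu=p-1$. We may assume that $D$ is large and $\epsilon\ge2^{-D/2}$, since exhaustive search suffices otherwise.

Labelled examples can be generated classically by choosing the exponents first. Training on such examples and then predicting gives a randomised polynomial-time algorithm. Let $F(a_0,\dots,a_D)\in[-1,1]$ be its mean output on $(g^{a_0},\dots,g^{a_D})$, set to zero if the entries are not distinct. Take the exponents to be independent and uniform. This changes the input law by $\mathcal O(D^2/\nu)$, and $c_S$ has mean zero on $\mathcal X$. Hence $\E[F\,(c_S-\E c_S)]\ge\epsilon$.

Write $c_S-\E c_S=\sum_{i=0}^D\chi_i$, where
\[
 \chi_i=\E[c_S\,|\,a_0,\dots,a_i]-\E[c_S\,|\,a_0,\dots,a_{i-1}].
\]
Some $i$ has $\E[F\chi_i]\ge\epsilon'=\epsilon/(D+1)$. Fix the other exponents at random. With probability at least $\epsilon'/4$, the resulting functions $F$ and $\chi$ on $\mathbb Z_\nu$ have correlation at least $\epsilon'/2$.

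The function $\chi$ has mean zero. Up to a constant, it is $(1-2a_0/\nu)^m$ when $i=0$, and a function with at most one step and values in $[-1,1]$ otherwise. As $m$ is odd, its total variation around $\mathbb Z_\nu$ is at most $4$. Summation by parts gives $|\widehat\chi(j)|\le1/|j|$ for $0<|j|\le\nu/2$. By Cauchy--Schwarz, the frequencies above $j_0=\lceil32/\epsilon'^2\rceil$ contribute at most $\epsilon'/4$ to the correlation. So $|\widehat F(j)|\ge\epsilon'/(8j_0)$ for some $0<|j|\le j_0$.

Given $g^a$, we can run the predictor with $g^ag^u$ in position $i$, for uniform $u$. This lets us estimate
\[
 \E_u\big[F(a+u)\,e^{-2\pi\mathrm iju/\nu}\big]=\widehat F(j)\,e^{2\pi\mathrm ija/\nu}.
\]
Comparing with the case $a=0$ gives $ja/\nu$ modulo $1$ to within $1/16$, with high probability, from $\mathrm{poly}(D,1/\epsilon)$ samples. Doing the same for $(g^a)^{2^s}$, with $0\le s\le D$, determines $ja$ modulo $\nu$ one binary digit at a time. At most $|j|$ candidates for $a$ remain, and each is checked by exponentiation. We try every $i$, every $0<|j|\le j_0$ and $\mathcal O(1/\epsilon')$ choices of the other exponents. \qed

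\subsection{The two-dimensional DLP class is learnable by a QSVM}\label{app:torus}

The concepts of \cite{LAT} are functions $f_s:\mathbb Z_p^*\to\{\pm1\}$, equal to $+1$ when $\log_gx$ lies in the half-circle starting at $s$. The class proposed in \cite{SHH} consists of the products $-f_{s'}(x^{(0)})f_{s''}(x^{(1)})$, with the embedding $\rho(x^{(0)})\otimes\rho(x^{(1)})$. Here $\rho(x)$ is the uniform superposition over an interval of exponents starting at $\log_gx$. Write the length of this interval as $\Delta(p-1)/2$, where $\Delta$ is inverse polynomial in $\log p$.

Let $\varrho_s$ be the uniform superposition over the half-circle starting at $s$, and put $O_s=\varrho_s-\varrho_{s+(p-1)/2}$. This observable has Hilbert--Schmidt norm $\sqrt2$, and $|\Tr[\rho(x)O_s]|\le\Delta$ for all $x$. Unless the interval of $x$ crosses an end of the half-circle, which has probability at most $\Delta$, we have $\Tr[\rho(x)O_s]=\Delta f_s(x)$.

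The observable $-O_{s'}\otimes O_{s''}/\Delta^2$ therefore has norm $2/\Delta^2$. Its score is bounded by $1$, and it equals the label on all but a fraction $2\Delta$ of the inputs. By Lemma \ref{lem:node}, a single node with the embedding of \cite{SHH} learns the class to error $\mathcal O(\Delta)$ in polynomial time.

\section{Summary of Variables}

\begin{center}
\begin{tabular}{|c p{5.6cm}||c p{5.6cm}|}
\hline
$D,\ m$ & Number of attributes, $D=2m$, with $m=2^q-1$. & $S,\ t_S,\ c_S$ & Hidden set, its count and the concept.\\
$d$ & Depth of the trained tree; the problem has $2^d$ bands. & $\Gamma$ & The quantity $\min\{2^d,\sqrt D\}$.\\
$N,\ L,\ M$ & Training points, landmarks and shots per estimate. & $C,\ \tau$ & SVM penalty and eigenvalue cutoff.\\
$J,\ G$ & Nodes and kernels of an ensemble. & $R$ & Length of the list of available shots.\\
$\psi=A/Q$ & A bounded ratio. & $\PP$ & The value of a placed tensor, from Fact \ref{fact:plane}.\\
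\hline
\end{tabular}
\end{center}

\end{document}
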